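# A short proof of the recovery and error bounds for MIMO switched state-space identification

Claude

*Autonomous unpublished manuscript*

***Abstract*— When the continuous state of a switched linear system is measured, one of its submodels can be estimated by minimizing a sum of norms of fitting errors, possibly with a dead zone to accommodate noise. For regressors of full rank, Bako, Le, Lauer and Bloch proved an exact recovery theorem and an error bound. Both apply to a submodel that fits a sufficiently large share of the data, exactly in the first case and within the dead zone in the second. This note derives both results, with their original hypotheses and constants, from one chain of three inequalities. The dead zone is treated as an extra output coordinate, which turns the loss into a distance. The reverse triangle inequality then applies to all samples in the same way.**

## I. Introduction

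The data of a switched system mix several linear relations, and the relation active at a given time is unknown [1]. Sparse optimization methods [2], [3] exploit the fact that a correct submodel has a null or small residual whenever it is active. Bako, Le, Lauer and Bloch [4] developed the approach of [2] for MIMO state-space models with measured state and obtained two guarantees. Their Theorem 1 gives exact recovery of a submodel when the samples it fits exactly carry enough weight. Their Theorem 2 bounds the error of the unweighted dead-zone estimator when a submodel fits enough samples within the dead zone. The two theorems have separate proofs. The second rests on a lemma that estimates the dead-zone loss from below on the well-fitted samples and, by a different computation, estimates its variation on the others.

The closest arguments come from robust regression. For scalar outputs and no dead zone, Flores and Briceño-Arias [5, Lemma 3.3], refining He et al. [6], split the samples into two groups and apply the reverse triangle inequality to each. This covers noise-free and noisy data together. Bako and Ohlsson [7] analyze the sum-of-norms estimator through its optimality conditions. The shortest treatment we know that includes vector outputs and a dead zone is that of Bako [8, Theorem 3]. It splits the cost into two parts and applies a Lipschitz estimate to one of them. On the other, it converts the loss into a norm, with a correction that counts the residuals of the unknown minimizer lying outside the dead zone, and then applies the triangle inequality.

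The proof given here needs neither separate estimates of the loss on two groups of samples nor a conversion between loss and norm. After one coordinate is appended to the output, the dead-zone loss is a distance, up to an additive constant. Each sample then defines a triangle, and both theorems of [4] follow by summing one inequality between its sides. No result from the literature is invoked.

Section II describes the estimator. Section II-A establishes the basic inequality, from which Sections II-B and II-C deduce the two theorems. Section III examines the constants on two examples, and Section IV concludes.

## II. Sum-of-norms identification of a switched model

Consider a switched linear system with measured state $x(t)$, input $u(t)$ and output $y(t)$, and with unknown mode $\sigma(t)\in\{1,\dots,s\}$. As in [4], write it as

$$
z(t)=M_{\sigma(t)}\varphi(t)+e(t),\qquad t=0,\dots,N-1, \tag{1}
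$$

where $e(t)$ is a noise term and

$$
z(t)=\begin{bmatrix}x(t+1)\\ y(t)\end{bmatrix}\in\mathbb R^p,\quad
\varphi(t)=\begin{bmatrix}x(t)\\ u(t)\end{bmatrix}\in\mathbb R^d,\quad
M_i=\begin{bmatrix}A_i&B_i\\ C_i&D_i\end{bmatrix}.
$$

Given weights $w(t)\ge0$ and a threshold $\varepsilon\ge0$, the estimator minimizes over $M\in\mathbb R^{p\times d}$ the cost

$$
J(M)=\sum_{t=0}^{N-1}w(t)\max\big(0,\ \|z(t)-M\varphi(t)\|_2-\varepsilon\big). \tag{2}
$$

For $\varepsilon=0$ this is problem (4) of [4]. For general $\varepsilon$ it is problem (11) of [4], with each slack variable set to its smallest feasible value. The proofs below make no use of the dynamics. They hold for arbitrary pairs $(\varphi(t),z(t))$ and any reference matrix $M_i$.

**Notations.** Let $\Phi=[\varphi(0)\ \cdots\ \varphi(N-1)]$, $W=\operatorname{diag}(w(0),\dots,w(N-1))$ and $\eta=\max_t\|\varphi(t)\|_2$. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{2,\mathrm{col}}$ is the sum of the Euclidean norms of the columns. For a fixed submodel $M_i$, set

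$$
\mathcal I_\varepsilon=\{t:\|z(t)-M_i\varphi(t)\|_2\le\varepsilon\},\qquad
\rho=\sum_{t\in\mathcal I_\varepsilon}w(t),\qquad
\bar\rho=\sum_{t\notin\mathcal I_\varepsilon}w(t).
$$

### A. The basic inequality

*Lemma 1:* If $J(M)\le J(M_i)$, then $H=M-M_i$ satisfies

$$
\|H\Phi W\|_{2,\mathrm{col}}\le 2\varepsilon\rho+2\eta\bar\rho\,\|H\|_2. \tag{3}
$$

*Proof:* Equip $\mathbb R^p\times\mathbb R$ with the norm $(v,\tau)\mapsto\max(\|v\|_2,|\tau|)$. The triangle with vertices $(z(t),\varepsilon)$, $(M_i\varphi(t),0)$ and $(M\varphi(t),0)$ has side lengths

$$
\begin{aligned}
a_t&=\max\big(\|z(t)-M_i\varphi(t)\|_2,\ \varepsilon\big),\\
b_t&=\|H\varphi(t)\|_2,\\
c_t&=\max\big(\|z(t)-M\varphi(t)\|_2,\ \varepsilon\big).
\end{aligned}
$$

Hence $c_t\ge|a_t-b_t|$, that is, $a_t+b_t-c_t\le2\min(a_t,b_t)$. Since $\sum_t w(t)(a_t-c_t)=J(M_i)-J(M)\ge0$, we obtain

$$
\begin{aligned}
\sum_t w(t)\,b_t&\le\sum_t w(t)(a_t+b_t-c_t)\\
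&\le2\sum_t w(t)\min(a_t,b_t)\\
&\le2\varepsilon\rho+2\eta\bar\rho\,\|H\|_2 .
\end{aligned} \tag{4}
$$

The last step uses $a_t=\varepsilon$ for $t\in\mathcal I_\varepsilon$ and $b_t\le\eta\|H\|_2$ for the remaining $t$. ■

The ingredients are classical. The identity $a+b-|a-b|=2\min(a,b)$ is familiar from Scheffé's lemma [9]. For scalar outputs, unit weights and $\varepsilon=0$, the first two steps of (4) amount to inequality (3.3) of [5] with the best choice of partition. Related estimates underlie the null space property in compressed sensing [10, Ch. 4]. What we add is the extra coordinate, which makes one such estimate valid for every $\varepsilon$ with no correction term.

### B. Exact recovery

When $\Phi W$ has full row rank, the map $\Lambda\mapsto\|\Lambda\Phi W\|_{2,\mathrm{col}}$ is a norm on $\mathbb R^{p\times d}$, so that

$$
r(\Phi W)=\max\big\{\|\Lambda\|_2:\ \|\Lambda\Phi W\|_{2,\mathrm{col}}=1\big\}
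$$

is finite and positive. This rank condition is implicit in [4], since the maximum does not exist without it.

*Theorem 1 ([4, Theorem 1]):* Let $\varepsilon=0$, let the weights sum to one, and let $\Phi W$ have full row rank. If

$$
\rho>1-\frac{1}{2\eta\,r(\Phi W)}, \tag{5}
$$

then $M_i$ is the unique minimizer of $J$.

*Proof:* Suppose that $J(M)\le J(M_i)$ and let $H=M-M_i$. By the definition of $r$ and (3),

$$
\|H\|_2\le r(\Phi W)\,\|H\Phi W\|_{2,\mathrm{col}}\le2\eta\,r(\Phi W)(1-\rho)\,\|H\|_2 .
$$

By (5), the coefficient of $\|H\|_2$ on the right is less than one, so $H=0$. Thus $J(M)>J(M_i)$ for every $M\ne M_i$. ■

The choice $w(t)=1/N$ gives Corollary 1 of [4].

### C. Error bound in the presence of noise

From now on $W=I_N$ and $\Phi$ has full row rank. Let $\sigma_{\min}>0$ be the square root of the smallest eigenvalue of $\Phi\Phi^\top$. No generality is lost, because condition (6) below cannot hold when $\sigma_{\min}=0$. Write $m=|\mathcal I_\varepsilon|$ and $k=N-m$, so that $\rho=m$ and $\bar\rho=k$.

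*Theorem 2 ([4, Theorem 2]):* Let $W=I_N$, let $\Phi$ have full row rank, and suppose that

$$
m>N-\frac{\sigma_{\min}}{2\eta}. \tag{6}
$$

Then every $M$ with $J(M)\le J(M_i)$, and in particular every minimizer of $J$, satisfies

$$
\|M-M_i\|_2\le\|M-M_i\|_F\le\frac{2\varepsilon m}{\sigma_{\min}-2\eta k}
=\frac{\varepsilon}{\eta\left[1-\dfrac{N-\frac{\sigma_{\min}}{2\eta}}{m}\right]}. \tag{7}
$$

*Proof:* Let $H=M-M_i$ and $b_t=\|H\varphi(t)\|_2$. Then

$$
\sigma_{\min}^2\|H\|_F^2\le\operatorname{tr}(H\Phi\Phi^\top H^\top)=\sum_t b_t^2\le\Big(\sum_t b_t\Big)^2. \tag{8}
$$

Together with (3) and $\|H\|_2\le\|H\|_F$, this gives

$$
\sigma_{\min}\|H\|_F\le2\varepsilon m+2\eta k\,\|H\|_F .
$$

Condition (6) says that $\sigma_{\min}>2\eta k$, and the bound follows. ■

The last expression in (7) is the form stated in [4]. It is obtained by dividing the numerator and the denominator by $2m$. This is allowed because $\sigma_{\min}\le\|\Phi\|_F\le\eta\sqrt N$, so that (6) forces $m>N/2$. The proof also gives slightly more than [4] states, namely the same bound in the Frobenius norm.

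Changing one step of (8) yields a useful variant.

*Corollary 1:* Let $W=I_N$, let $\Phi$ have full row rank, and suppose that $k<\sigma_{\min}^2/(2\eta^2)$. Then every $M$ with $J(M)\le J(M_i)$ satisfies

$$
\|M-M_i\|_F\le\frac{2\varepsilon\eta m}{\sigma_{\min}^2-2\eta^2k}. \tag{9}
$$

*Proof:* Replace the last step of (8) by $\sum_t b_t^2\le\eta\|H\|_F\sum_t b_t$. This gives $\sum_t b_t\ge(\sigma_{\min}^2/\eta)\|H\|_F$, which we combine with (3) as before. ■

Condition (6) allows fewer than $\sqrt N/2$ samples outside $\mathcal I_\varepsilon$, and the bound (7) is always at least $\varepsilon\sqrt N/\eta$. By contrast, suppose that $\Phi\Phi^\top\succeq\lambda NI_d$ and $k\le\alpha N$ with $2\eta^2\alpha<\lambda$. Then (9) is at most $2\varepsilon\eta/(\lambda-2\eta^2\alpha)$, whatever the value of $N$. Thresholds that can grow linearly with $N$ were obtained earlier in [7], [8], in terms of other measures of data richness.

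## III. Examples

The following examples use static data with $p=1$ and $M_i=0$, and can be checked by hand.

*The threshold.* Let $q$ be even, and let $\varphi(t)$ equal each canonical basis vector of $\mathbb R^d$ exactly $q$ times. Then $N=qd$, $\eta=1$, $\sigma_{\min}=\sqrt q$ and $r(\Phi/N)=d$. Take $\varepsilon=0$. Theorem 1 with uniform weights and Corollary 1 both guarantee exact recovery when $k<q/2$.

Now set $z(t)=L>0$ on $q/2$ of the samples whose regressor is the first basis vector, and $z(t)=0$ elsewhere. With unit weights and $M=[\theta_1\ \cdots\ \theta_d]$,

$$
J(M)=\frac q2\big(|\theta_1|+|L-\theta_1|\big)+q\sum_{j\ge2}|\theta_j| .
$$

Every $M=[\theta_1\ 0\ \cdots\ 0]$ with $0\le\theta_1\le L$ is a minimizer. Recovery therefore fails at $k=q/2$, so neither strict inequality can be relaxed in general.

*The error bound.* Let $d=1$, and let $w(t)=1$, $\varphi(t)=1$ and $z(t)=\varepsilon>0$ for all $t$. Then $k=0$, and the minimizers of $J$ form the interval $[0,2\varepsilon]$. The right-hand side of (9) equals $2\varepsilon$ and is attained, while (7) gives $2\varepsilon\sqrt N$.

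## IV. Conclusion

Viewing the dead zone as an additional coordinate reduces the analysis of the sum-of-norms estimator to the reverse triangle inequality. The exact recovery theorem and the error bound of [4] both follow from the single chain (4), under their original assumptions. These results concern a submodel that dominates the data, in weight or in number of samples. They do not address the convergence of the reweighting scheme that [4] uses when no submodel dominates.
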